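# The rate of coordination in multiagent MDPs with continuous state-space

Claude

*Autonomous unpublished manuscript*

**Abstract** Approximate biased adaptive play (ABAP) lets agents coordinate in a continuous state-space without communicating: each agent responds to $K$ plays sampled from those made at the $m$ nearest past states. In this paper we ask how many times the agents miscoordinate along the way. We consider two agents playing a two-action coordination game at uniformly random states in $[0,1]^p$. For every $\varepsilon>0$ and every sufficiently large fixed $m$, we show that the expected number of miscoordinations in $n$ rounds eventually lies between $n^{1-\kappa-\varepsilon}$ and $n^{1-\kappa+\varepsilon}$. Here $\kappa=\min\{1/p,\lambda\}$, and $\lambda=0,0,\frac12,\frac12,\frac78,\frac78,\frac{19}{16},\dots$ for $K=1,2,3,\dots$ Three samples therefore attain the best exponent in dimension two or more, whereas seven are needed on the line. The proof combines an exact expansion of the influence of one play with an instability theorem for the mean-field dynamics.

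**Keywords** Multiagent MDPs · Approximate biased adaptive play · Rate of coordination · Nearest-neighbor coloring

## 1 Introduction

Agents that cannot communicate may still agree on an optimal joint action by following precedent. This idea underlies adaptive play [17] and biased adaptive play [16]. In a continuous state-space, where states do not recur, Melo and Ribeiro [10,11] proposed to take the precedents from the *nearest* past states. They combined this mechanism, ABAP, with $Q$-learning. They stated a rate of convergence for the learning component, but only qualitative convergence for coordination.

The closest quantitative work concerns *Poissonian coloring*, in which each new random point copies the color of its nearest predecessor [1,12]. Basdevant et al. [2] proved that the frontier between the colors has dimension strictly between $p-1$ and $p$, without identifying its value. Briend et al. [4] studied majority votes among uniformly chosen predecessors, with no geometry. The constant $\beta$ below also appears in their thresholds.

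In game theory, Steiner and Stewart [14] characterized the long-run outcomes of learning by similarity. Hutchcroft et al. [7] related miscoordination on a fixed network to its isoperimetry, and McAlister and Burns [9] obtained mean curvature flow from deterministic best responses. None of these works gives a rate for ABAP.

In this paper we determine the exponent of that rate, in the limit of large memory, for the basic coordination game. Two separate problems are involved:

- *Forming a convention.* Where the precedents are evenly split, the agents must break the tie. A small majority grows like $t^\lambda$, with $\lambda$ depending on the sample size.
- *Competing conventions.* Different regions may break the tie differently. The agents then keep miscoordinating in a layer of width about $t^{-1/p}$ between them.

We show that the slower of these two effects sets the rate. The main difficulty is the upper bound, since the frontier is random, keeps being reshaped at all scales, and has no regularity that we can assume.

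Section 2 describes the model. Sections 3 and 4 give the upper and lower bounds, which we combine in Sect. 5 and illustrate in Sect. 6. Section 7 discusses their scope. Auxiliary facts on Poisson samples are in Appendix A, and the proofs are in Appendix B.

## 2 Background

### 2.1 ABAP in a coordination game

We consider the two-agent MDP with state-space $\mathcal X=[0,1]^p$ and individual actions $\pm1$. The reward is 1 when the actions agree and 0 otherwise. Successive states are independent and uniform. Every stage-game thus has two optimal joint actions, as in the matrix game used to introduce coordination in [11].

In the first $m$ rounds each agent tosses a fair coin. In each later round, the agents find the $m$ past states nearest to the current one in Euclidean distance. Each agent independently samples $K$ of the corresponding plays without replacement. It then plays the majority of the *other* agent's actions in its sample, breaking ties uniformly.

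This is exactly ABAP for this game. Its bias clause applies only when the other agent's sampled actions are unanimous, and it then prescribes that same action.

We write $\mathcal R(n)$ for the expected number of the first $n$ rounds in which the two actions differ, and set

$$\ell=\Big\lfloor\frac{K-1}2\Big\rfloor,\qquad \beta=(2\ell+1)\binom{2\ell}{\ell}4^{-\ell},\qquad\lambda=\beta-1,\qquad\kappa=\min\{1/p,\lambda\}.$$

Discarding one random element of an even sample does not change the law of the action. We therefore take $K=2\ell+1$ in the proofs.

Let $F(j)$ be the probability of playing $+1$ when $j$ of the $m$ precedents are $+1$. Then

$$F(j+1)-F(j)=\frac Km\binom j\ell\binom{m-1-j}{\ell}\Big/\binom{m-1}{2\ell}\in[0,K/m].$$

Put $v=2j/m-1$ and $f(v)=\beta\int_0^v(1-u^2)^\ell du$, the mean action under sampling with replacement. Uniformly in $j$,

$$2F(j)-1=f(v)+O(1/m),\qquad m\big(F(j+1)-F(j)\big)=f'(v)+O(1/m).\tag1$$

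For $K\ge3$, playing $-1$ requires two negative samples, so

$$\max\{1-F(j),\,(1-f(v))/2\}\le K^2(1-v)^2/8.\tag2$$

### 2.2 Continuous time

We normalize the volume $|\cdot|$ so that the unit ball has volume 1. States arrive as a Poisson process of intensity $m$ on $\mathcal X\times(0,\infty)$. By time $t$, a ball of radius $r(t)=t^{-1/p}$ then holds $m$ points on average.

A *location* is a triple $z=(y,t,k)$ of a state, a time and an agent. Products such as $B\times[s,t]$ are understood to include both agents. Each Poisson point gives two locations, called *sites*, with actions $\sigma(z)$. Sites are ordered by time and then by agent.

The set $S(z)$ of *neighbors* of $z$ consists of the other agent's sites at the $m$ points nearest to $y$ that arrived before $t$. The *belief* $v(z)$ is the mean of $\sigma$ over $S(z)$, and is taken to be 0 during the first $m$ rounds.

The map $(y,t)\mapsto((y-x)/r(s),t/s)$ preserves the intensity and the rule. We refer to it as *rescaling $(x,s)$ to $(0,1)$*.

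Let $e(t)$ be the probability of miscoordination at an independent uniform state presented at time $t$. Then

$$m|\mathcal X|\int_0^te(s)\,ds=\mathbb E[\mathcal R(\Pi)],$$

where $\Pi$ is Poisson with mean $m|\mathcal X|t$. Since $\mathcal R$ is non-decreasing and $\mathcal R(n)\le n$, power bounds on this integral transfer to $\mathcal R$.

## 3 The problem of forming a convention

In this section $K\ge3$. We start with the deterministic dynamics that describe the beliefs for large $m$.

### 3.1 Mean-field dynamics

For $z=(y,t,k)$, let $\mathcal C(z)$ be the set of the other agent's locations in $B(y,r(t))\times(0,t)$. It has volume 1. Define $(\mathbf Ag)(z)=\int_{\mathcal C(z)}g$. Let $\mathcal V$ be the set of $[-1,1]$-valued solutions on $\mathbb R^p\times(0,\infty)$ of

$$V=\mathbf Af(V).\tag3$$

Fix $a\in(0,K^{-2}]$ and put $\alpha=a/16$. Choose $D\ge16$ with $\frac D4\big((1-\alpha)^{-1/p}-1\big)\ge1$.

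**Definition 1** A function $V$ is *settled at* $(x,\tau)$ if the infimum of either $V$ or $-V$ over $B(x,Dr(\tau))\times[\alpha\tau,\tau]$ exceeds $1-a$. We write $\mathcal V_0$ for the set of $V\in\mathcal V$ that are not settled at $(0,\tau)$ for any $\tau>0$.

Perturbations of $V$ propagate through the operators $\mathbf L_sg=\mathbf A\big(f'(V)\,g\,\mathbb I_{\{\text{time}>s\}}\big)$. We measure them on the boxes $\Lambda(t)=B(0,r(t))\times[t,2t]$.

**Theorem 1** *For every $\varepsilon>0$ there are $b>2$ and $J\in\mathbb N$ such that every $V\in\mathcal V_0$ satisfies*

$$f'(V)\sum_{j=0}^{J-1}\mathbf L_2^j\,\mathbf A\mathbb I_{\Lambda(1)}\ \ge\ 2b^{\kappa-\varepsilon}\quad\text{on }\Lambda(b).$$

*Proof* Given in Appendix B.1.

Informally, a solution that fails to settle is always unstable. Either it is close to zero, and perturbations grow like $t^\lambda$, or it has a noticeable gradient. In the second case a fixed spatial shift grows like $t^{1/p}$ relative to $r(t)$.

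### 3.2 The upper bound

One play cannot change the probability of a later event by more than 1. Histories that amplify perturbations strongly must therefore be rare, and this yields our upper bound.

We call *frontier* the set of points that lie in the closure of the states where $+1$ is ever played and in the closure of those where $-1$ is ever played.

**Theorem 2** *Let $K\ge3$ and $\varepsilon>0$. For every sufficiently large $m$, we have $e(t)=O(t^{-\kappa+\varepsilon})$ as $t\to\infty$. Moreover, the frontier almost surely has upper box dimension at most $p(1-\kappa+\varepsilon)$.*

*Proof* Given in Appendix B.2.

For $p\ge2$, the dimension bound approaches $p-1$, the dimension of a smooth surface.

## 4 The problem of competing conventions

We now show that neither term in $\kappa$ can be improved.

**Theorem 3** *Let $\varepsilon>0$. For every sufficiently large $m$ there is $c>0$ such that, for all large $n$ and $t$:*

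1. *if $K\le2$, then $\mathcal R(n)\ge cn^{1-2/m}$;*
2. *if $K\ge3$, then $e(t)\ge ct^{-1/p-\varepsilon}$;*
3. *if $p=1$ and $3\le K\le6$, then $e(t)\ge ct^{-\lambda-\varepsilon}$.*

*Proof* Given in Appendices B.3 and B.4.

In the first case the agents merely copy a random precedent, so majorities are not reinforced. In the second, two conventions coexist forever with positive probability. In the third, neighborhoods shrink faster than ties are broken.

## 5 The rate of coordination

**Theorem 4** *For all $p\ge1$ and $K\ge1$,*

$$\lim_{m\to\infty}\liminf_{n\to\infty}\frac{\log\mathcal R(n)}{\log n}=\lim_{m\to\infty}\limsup_{n\to\infty}\frac{\log\mathcal R(n)}{\log n}=1-\min\Big\{\frac1p,\lambda\Big\}.$$

*Proof* For $K\le2$ we have $\lambda=0$, and the claim follows from Theorem 3(1) and $\mathcal R(n)\le n$.

For $K\ge3$, integrating Theorem 2 gives the upper bound. The constant $\lambda$ increases with $\ell$ and equals $\frac12,\frac78,\frac{19}{16}$ for $\ell=1,2,3$. Hence $\lambda<1/p$ only in the cases covered by Theorem 3(3). Parts 2 and 3 of that theorem thus give the lower bound when $\kappa<1$. When $\kappa=1$, it suffices that $\mathcal R(n)\ge1/2$. □

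The limit in $n$ is taken first, so the theorem describes the long-run behavior of ABAP with a fixed $m$.

## 6 An illustrative example

Table 1 lists the exponents given by Theorem 4.

**Table 1** Limiting growth exponent of $\mathcal R(n)$

| | $K=1,2$ | $K=3,4$ | $K=5,6$ | $K\ge7$ |
|---|---|---|---|---|
| $p=1$ | $1$ | $1/2$ | $1/8$ | $0$ |
| $p\ge2$ | $1$ | $1-1/p$ | $1-1/p$ | $1-1/p$ |

Take $p=4$, the dimension of the two-robot state-space in [11]. With three samples and a large memory, the agents miscoordinate about $n^{3/4}$ times in expectation, although they know the game. No larger sample improves the limiting exponent. The corresponding error rate, $n^{-1/4}$, is much slower than the rate of roughly $n^{-1/2}$ stated in [11] for learning the $Q$-function.

## 7 Discussion

### 7.1 Neighborhoods as single states

The convergence argument in [11] treats a neighborhood on which the optimal actions are constant as a single state. In our game the whole cube is such a neighborhood, and biased adaptive play in a single state has a finite expected number of miscoordinations. Theorem 3 shows that this reduction cannot be taken literally. Our proofs do not use it.

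### 7.2 Scope

We have treated two agents, two symmetric conventions and independent uniform states. We make no claim for general games or general Markov chains. The threshold on $m$ comes from compactness and is not explicit. For fixed $m$ we confine the lower and upper exponents to a small interval, without proving that they coincide.

## Appendix

Unless stated otherwise, $o(1)$ and $O(\cdot)$ refer to $m\to\infty$, and $m$ is chosen after all other parameters.

## A Poisson samples

Fix $\omega\ge2p+2$. Let $\rho=m^2$, and let $T$ be the least power of $2^p$ exceeding $m^\omega$. Consider a pair $(x,s)$ rescaled to $(0,1)$, with $B(0,\rho)$ inside the state-space.

The pair is *regular* if, for all balls $B\subset B(0,\rho)$ and all $\tau\le T$, the point counts satisfy

$$\big|\#(B\times(0,\tau])-m|B|\tau\big|\le m^{2/3}(1+|B|\tau).\tag4$$

Put $d_j=2(j+1)r(2^j)$ and $n_j=8\cdot2^p(j+1)^pm$. The pair is *shielded* if the following hold in the annulus $\rho/4\le|y|\le\rho$ for every $j\ge0$:

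- (a) every ball of radius $d_j$ has at least $m$ points by time $2^j$;
- (b) there is no sequence of $n_j$ points with increasing times in $(2^j,2^{j+1}]$ and consecutive distances at most $d_j$.

This construction is adapted from [2, Lemma 2.1]; see also [12].

**Lemma 1** *A pair is shielded with probability at least $1-e^{-cm}$. If it is shielded and all actions in $B(0,\rho)$ up to time 1 are equal, then all later beliefs in $B(0,\rho/2)$ equal that action.*

*Proof* By Chernoff's bound on a net of balls of radius $3d_j/4$, (a) fails with probability $O(\rho^p2^je^{-c(j+1)m})$. The expected number of sequences in (b) is at most

$$m\rho^p2^j(n_j/8)^{n_j-1}/n_j!\le m\rho^p2^je^{-n_j}.$$

Summing over $j$ gives the first claim.

Say the common action is $+1$. A later belief below 1 in $B(0,\rho/2)$ yields a backward chain of neighbors playing $-1$. This chain must leave $B(0,\rho)$ by the time it reaches a site of time at most 1.

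By (a), applied on the sphere of radius $\rho/2$, a step from $B(0,\rho/2)$ ends in $B(0,\rho/2+d_0)$. While the chain stays in $\rho/2<|y|\le3\rho/4$, it makes fewer than $n_j$ steps from times in $(2^j,2^{j+1}]$, each of length at most $d_j$. Since $d_0+\sum_jn_jd_j=O(m)<\rho/4$, it cannot cross this annulus. □

Let $t_n=p^{-p/2}T^n$. For $x\in\mathcal X$, the *level-$n$ cube* is the dyadic cube of diameter $r(t_n)$ containing $x$. Let $c_n$ be its center and $B_n=B(c_n,\rho r(t_n))$. These balls are nested. Let $n_0$ be the first level with $B_n\subset\mathcal X$. A level $n\ge n_0$ is *bad* unless $(c_n,t_n)$ is regular and $(c_{n+1},t_{n+1})$ is shielded.

**Lemma 2** *Fix $\varepsilon>0$. For large $m$ and all $x$ and $N\ge1$, the probability that at least $\varepsilon N$ levels in $[n_0,N)$ are bad is at most $T^{-N}$.*

*Proof* Let $E_n$ be the event that the shield at level $n+1$ fails, or that the points outside $B_{n+2}$ violate (4) at level $n$ with half its right-hand side. Let $Y_n=\#(B_{n+2}\times(0,t_{n+1}])$, which has mean $m\rho^p/T\le1$. If level $n$ is bad, then $E_n$ occurs or $Y_n>m^{2/3}/2$.

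Lemma 1 and Chernoff's bound give $\mathbb P[E_n]\le\exp(-m^{1/4})$. Here we sandwich the cylinders in (4) between those of a net of polynomial size. The event $E_n$ depends only on the points in $B_n\setminus B_{n+2}$, so these events are independent for indices of the same parity.

A point that is counted by exactly $d\ge1$ of the $Y_n$ lies in $B_{n+d+1}\times(0,t_{n+1}]$ for some $n$. This region has intensity $m\rho^pT^{-d}$. The exponential formula for Poisson processes gives

$$\mathbb E\Big[e^{\sum_nY_n}\Big]\le\exp\Big(Nm\rho^p\sum_{d\ge1}(e/T)^d\Big)\le e^N.$$

The probability in question is thus at most

$$2^{N+1}e^{-\varepsilon Nm^{1/4}/4}+e^{N-\varepsilon Nm^{2/3}/4}\le T^{-N}.\qquad\square$$

## B Proofs

### B.1 Proof of Theorem 1

We may assume $\varepsilon<\kappa$. By (3), the elements of $\mathcal V$ are locally equi-Lipschitz, with $|\nabla_yV|\le Ct^{1/p}$. Hence $\mathcal V$ and its closed subset $\mathcal V_0$ are compact under locally uniform convergence. Both are invariant under the rescaling $V^s(y,t,k)=V(r(s)y,st,k)$. Differentiating (3) gives

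$$|\nabla V|\le\mathbf L_0|\nabla V|.\tag5$$

If $V(z)=\pm1$, then (3) forces the same value on the closure of $\mathcal C(z)$. By iteration it holds at all earlier locations, so $V$ is settled. By compactness, $|V|$ is therefore bounded away from 1, and $f'(V)$ away from 0, on each compact set, uniformly over $\mathcal V_0$.

Define

$$G_V=\sum_{j\ge0}\mathbf L_2^j\mathbf A\mathbb I_{\Lambda(1)},\qquad M_V(t)=\min_{\Lambda(t)}f'(V)G_V.$$

For $h(y,t,k)=1/t$ and $1\le s\le t$, we have

$$\mathbf L_s^jh\le h\,(\beta\log t)^j/j!.\tag6$$

So the series converges uniformly in $V$ on bounded time intervals, and $M_V(t)$ is continuous in $V$. For $s>2$ we have $G_V\ge M_V(s)\mathbf A\mathbb I_{\Lambda(s)}+\mathbf L_{2s}G_V$. Iterating this inequality yields

$$M_V(st)\ge M_V(s)M_{V^s}(t),\qquad s,t>2.\tag7$$

**Lemma 3** *Suppose that $0\le H\le\mathbf L_0H$ and $H\le C_0t^\gamma$, with $\gamma\ge0$. Then $H\le t^{\varepsilon/4}G_V$ for $|y|\le1/4$ and all large $t$, uniformly in $V$.*

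*Proof* Fix a large $t$ and put $s=(4\log^2t)^p$. At times after $s$, we have $H\le C_0s^{1+\gamma}h+\mathbf L_sH$. Iterating, with (6) controlling the remainder, gives

$$H\le C_0s^{1+\gamma}\sum_{j\ge0}\mathbf L_s^jh.$$

Each application of $\mathbf L_s$ moves the state by at most $r(s)=1/(4\log^2t)$. For $|y|\le1/4$, the terms with $j\le\log^2t$ thus involve $h$ only on $B(0,1/2)\times(s,\infty)$. There $h=\mathbf A\mathbb I_{\Lambda(1)}$, so these terms sum to at most $G_V$. By (6), the other terms sum to at most $h\le G_V$. Finally, $2C_0s^{1+\gamma}\le t^{\varepsilon/4}$ for large $t$. □

*Solutions near zero.* For $V=0$, the function $H=t^\lambda$ satisfies $H=\mathbf L_0H$. By Lemma 3 and continuity, there are $b_1>2$ and an open neighborhood $\mathcal O$ of $0$ in $\mathcal V$ on which

$$M_V(b_1)\ge b_1^{\lambda-\varepsilon/2}.\tag8$$

*Solutions away from zero.* We claim that every nonzero $V\in\mathcal V_0$ has a nonzero gradient before time $1/2$. Otherwise, (5) and (6) show that $V$ never depends on $y$. Its two components then satisfy

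$$(tV_1)'=f(V_2),\qquad(tV_2)'=f(V_1).$$

As $f$ is increasing, $t|V_1-V_2|$ is non-increasing. It tends to 0 as $t\to0$, so $V_1=V_2$. Since $f$ is odd and $f(v)>v$ on $(0,1)$, a nonzero solution of $tV'=f(V)-V$ tends to $\pm1$ and settles. This proves the claim.

By compactness and lower semicontinuity, there are an open set $E=\{|y|<i,\ 1/i<t<1/2\}$ and $c>0$ with $\int_E|\nabla V|\ge c$ for all $V\in\mathcal V_0\setminus\mathcal O$.

For a large fixed $j$, the kernel of $\mathbf L_{1/i}^j+\mathbf L_{1/i}^{j+1}$ is bounded below on $\Lambda(b_1)\times E$, uniformly over $\mathcal V_0$. To see this, integrate only over intermediate locations with times in $(1/2,1)$ and use the lower bound on $f'(V)$. The two parities account for the two agents.

Now let $V\in\mathcal V_0$, let $s$ be large, and suppose $V^s\notin\mathcal O$. We apply the kernel bound to $V^s$, using $G_V\ge\mathbf L_2G_V$, and then Lemma 3 with $H=|\nabla V|$. This gives

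$$M_V(b_1s)\ge c'\int_EG_V(r(s)y,st,k)\ge c'\,s^{1/p-\varepsilon/4}\int_E|\nabla V^s|\ge(b_1s)^{1/p-\varepsilon/2}.$$

*Conclusion.* Together with (7) and (8), this shows that for all large $s$ and all $V\in\mathcal V_0$,

$$M_V(b_1s)\ge\min\big\{b_1^{\lambda-\varepsilon/2}M_V(s),\ (b_1s)^{1/p-\varepsilon/2}\big\}.$$

For a fixed large $s$, $M_V(s)$ is bounded below uniformly, because $G_V\ge h$ on $\Lambda(s)$. By induction, $M_V(b_1^n)\ge c''b_1^{n(\kappa-\varepsilon/2)}$ for all large $n$. Choose $b=b_1^n$ with $M_V(b)\ge3b^{\kappa-\varepsilon}$ and truncate the series. □

### B.2 Proof of Theorem 2

We prove the theorem with $5\varepsilon$ in place of $\varepsilon$, assuming $5\varepsilon<\kappa$. Choose $a$ so small that $\theta=K^2a$ satisfies $1-2^{p+2}\theta\ge2^{-\varepsilon}$. Take $b$ and $J$ from Theorem 1, and set $\omega=(3p+7)/\varepsilon$.

In Lemmas 4–7 we rescale a regular pair to $(0,1)$. We condition on all Poisson points and on arbitrary actions up to time 1.

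Consider a location $z=(y,t,k)$ with $|y|\le\rho/2$ and $\sqrt m\le t\le T$. By (4), $S(z)$ lies within distance $2r(t)$ of $y$ and differs from the set of sites in $\mathcal C(z)$ by $O(m^{2/3})$ sites. Also, only $O(m^{2/3})$ sites of $\mathcal C(z)$ have time at most 1. Let $\mathcal N$ be the event that, for all such $z$,

$$\Big|v(z)-\frac1m\sum_{u\in\mathcal C(z)}f(v(u))\Big|\le m^{-1/4},\tag9$$

where the sum is over sites. The cylinders cut out only polynomially many sets of sites. Hence (1) and Azuma's inequality give $\mathbb P[\mathcal N^c]\le\exp(-m^{1/4})$.

**Lemma 4** *On $\mathcal N$, suppose $v$ is settled at $(x,\tau)$ with positive sign, where $|x|\le1$ and $\tau\ge\sqrt m$. Then $v\ge1-3a/4$ on $B(x,Dr(\tau)/4)\times(\tau,T]$. In particular, $v$ is settled at $(x,t)$ for $(4^p+2/\alpha)\tau\le t\le T$.*

*Proof* We prove the bound on the larger region $|y-x|\le\frac D4(r(\tau)+r(t))$, by induction over the arrival times. Let $z$ be in this region. By the choice of $D$, a site of $\mathcal C(z)$ with time in $[\alpha t,(1-\alpha)t]$ lies either in the region or in the box of Definition 1. By (2), it has $1-f(v)\le a/4$. There are $(2\alpha+o(1))m$ other sites in $\mathcal C(z)$. So (9) gives $1-v(z)\le a/4+4\alpha+o(1)\le3a/4$. □

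The next identity is an iterated form of the telescoping argument behind Russo's formula [13].

Fix a site $z_*$. For a site $z\le z_*$ after time 1, let $\mathrm{Inf}(z)$ be the change in the probability of $\sigma(z_*)=+1$ when $\sigma(z)$ is set to $+1$ instead of $-1$, given the actions before $z$. For $z\in S(u)$, let $\Delta(z,u)=F(j+1)-F(j)$, where $j$ counts the positive actions in $S(u)\setminus\{z\}$.

A *path* is a sequence $\gamma=(z_0,\dots,z_j)$ of sites with $z_{i-1}\in S(z_i)$. Its weight is $W_\gamma=\prod_i\Delta(z_{i-1},z_i)\ge0$. Let $\mathbb P_\gamma$ be the law under which, for each $i$, the sites strictly between $z_{i-1}$ and $z_i$ read $\sigma(z_{i-1})$ with its sign reversed.

**Lemma 5** *$\mathbb E[\mathrm{Inf}(z_0)]=\sum_\gamma\mathbb E_\gamma[W_\gamma]$, where the sum is over all paths from $z_0$ to $z_*$.*

*Proof* Let $z<z_*$ and fix the actions up to and including $z$. For $z<u\le z_*$, let $h_u$ be the probability of $\sigma(z_*)=+1$ when the sites strictly between $z$ and $u$ read $-\sigma(z)$. Let $h_u'$ be the same probability when $u$ also reads $-\sigma(z)$.

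The sum $\sum_u(h_u-h_u')$ telescopes to $\sigma(z)\,\mathrm{Inf}(z)$. The two rules defining $h_u$ and $h_u'$ differ only at $u$, and only if $z\in S(u)$. In that case

$$h_u-h_u'=\sigma(z)\,\mathbb E_{(z,u)}[\Delta(z,u)\,\mathrm{Inf}(u)].$$

Cancel $\sigma(z)$ and iterate, using $\mathrm{Inf}(z_*)=1$. □

**Lemma 6** *For $|x|\le1$ and $\tau\le T$, the event $\mathcal U=\mathcal N\cap\{v\text{ is not settled at }(x,\tau)\}$ has probability at most $m^4\tau^{-\kappa+\varepsilon}$.*

*Proof* We may assume $\tau>m^4$.

*Compactness.* Take any sequence with $m\to\infty$, histories in $\mathcal U$ and times $s\in[m,\tau/m]$, and rescale $(x,s)$ to $(0,1)$. By (4), the counting measures divided by $m$ converge vaguely to volume. Comparing nested cylinders in (4) also shows that the beliefs are asymptotically equicontinuous on compact sets.

A subsequence of the beliefs therefore converges locally uniformly, and by (9) the limit $V$ solves (3). If $V$ were settled at the origin at some time, Lemma 4 would contradict $\mathcal U$. So $V\in\mathcal V_0$.

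*Paths.* Let $s_i=mb^i$, and let $n=O(\log m)$ be the last index with $s_n\le\tau/m$. Let $\Lambda_i$ be $\Lambda(s_i)$ translated to $x$, and fix a site $z_*\in\Lambda_n$.

An *$i$-piece* is a path of at most $J$ steps from $\Lambda_i$ to $\Lambda_{i+1}$ whose sites, after the first, have time greater than $2s_i$. Let $\Gamma$ be the set of concatenations of pieces for $i=0,\dots,n-1$ that end at $z_*$. The decomposition into pieces is unique, since the $i$-piece starts at the last site with time at most $2s_i$.

For large $m$, two facts hold on $\mathcal U$ for every $i<n$:

- (i) the $i$-pieces ending at any given site of $\Lambda_{i+1}$ have total weight at least $b^{\kappa-\varepsilon}$;
- (ii) $|v|\le1-c$ on $B(x,(2J+3)r(s_i))\times[s_i,2bs_i]$, with $c>0$ independent of $m$.

Indeed, along a subsequence as above, (1) shows that the total weight in (i) converges uniformly to the left-hand side in Theorem 1. A sequence of counterexamples to (i) would contradict that theorem. A sequence of counterexamples to (ii) would contradict the uniform bound on $|V|$ in B.1.

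By (i), $\sum_{\gamma\in\Gamma}W_\gamma\ge b^{n(\kappa-\varepsilon)}$ on $\mathcal U$.

*Change of measure.* For $\gamma\in\Gamma$, the rules defining $\mathbb P_\gamma$ and $\mathbb P$ differ only at sites in the boxes of (ii). There are $O(m\log m)$ such sites, and at each the two probabilities differ by at most $K/m$.

Sum the increments of the log-likelihood ratio over those sites at which $|v|\le1-c$, a predictable condition. Each increment is $O(1/m)$ and has conditional $\mathbb P$-mean $O(1/m^2)$. By Azuma's inequality, the sum is at least $-1$ except with probability $e^{-\sqrt m}$. On $\mathcal U$, by (ii), this sum is the whole log-likelihood ratio. So for a path with $j$ steps,

$$e\,\mathbb E_\gamma[W_\gamma]\ge\mathbb E[W_\gamma\mathbb I_{\mathcal U}]-(K/m)^je^{-\sqrt m}.$$

At most $m^j$ paths with $j$ steps end at $z_*$, and $j\le Jn$. The error terms therefore sum to $o(1)$.

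There are at most $3m$ sites in $\Lambda_0$, each with influence at most 1. Lemma 5 now gives

$$3em\ge b^{n(\kappa-\varepsilon)}\,\mathbb P[\mathcal U]-o(1).$$

The result follows from $b^n\ge\tau/(bm^2)$. □

We next pass from settled beliefs to exact unanimity.

**Lemma 7** *Let $x$ be uniform in a cube of diameter 1 centered at 0, independently of the actions. The probability that both actions occur in $B(x,2\rho r(T))$ by time $T$ is at most $q=T^{-\kappa+3\varepsilon}$.*

*Proof* For each power $\tau$ of $2^p$ in $[m,T]$, consider the dyadic subcube of diameter $r(\tau)$ containing $x$. Let $\tau_*$ be the first such $\tau$ at which $v$ is settled at the center of that subcube, with $\tau_*=\infty$ if there is none. By Lemma 6,

$$\mathbb P[\tau_*\ge\tau]=O(m^4\tau^{-\kappa+\varepsilon}),\qquad\tau\le T.\tag{10}$$

Condition on $\tau_*=\tau\le Tm^{-3p}$, on the subcube, and on the actions up to time $\tau$. Then $x$ remains uniform in the subcube. Let $x'$ be its center, and suppose the sign is positive. By Lemma 4, on $\mathcal N$ we have $v\ge1-a$ throughout $\Omega=B(x',4r(\tau))\times(m\tau,T]$.

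For a site $z\in\Omega$, let $\pi(z)$ be the probability that $\sigma(z)=-1$ and that $v\ge1-a$ at all sites of $\Omega$ up to and including $z$. Put $\pi=1$ elsewhere. By (2),

$$\pi(z)\le\frac\theta m\sum_{u\in S(z)}\pi(u),\qquad z\in\Omega.$$

Starting from the sites in $B(x',2r(\tau))$, iterate this inequality $\lfloor m^{1/p}\rfloor$ times, stopping at sites of time at most $m\tau$. Each step has length at most $2r(m\tau)$, so the paths stay in $B(x',4r(\tau))$. The paths that are not stopped contribute at most $O(mT)\,\theta^{\lfloor m^{1/p}\rfloor}=o(1)$.

We count the stopped paths forward, from their $O(m^2)$ possible oldest sites. By (4), a site is a neighbor of at most $2^{p+2}m$ sites of $\Omega$ in each interval $(2^i,2^{i+1}]$. Summing over the number of steps made in each of these $\log_2T$ intervals bounds the contribution by

$$O(m^2)\,(1-2^{p+2}\theta)^{-\log_2T}=O(m^2T^\varepsilon).$$

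This bounds the expected number, on $\mathcal N$, of negative actions in $B(x',2r(\tau))$ up to time $T$. That ball contains $B(x,2\rho r(T))$, and each negative action lies in the latter with probability $O(\rho^p\tau/T)$.

Sum over $\tau$ using (10), and use (10) again for the case $\tau_*>Tm^{-3p}$. Adding $\mathbb P[\mathcal N^c]$, the total is at most $m^{3p+7}T^{-\kappa+2\varepsilon}\le q$. □

We now return to the original coordinates, with $x$ uniform in $\mathcal X$. Say that level $n$ *fails* if both actions occur in $B_{n+1}$ by time $t_{n+1}$.

Let $\mathcal F_n$ be generated by all Poisson points, the level-$n$ cube and the actions up to $t_n$. The regularity of $(c_n,t_n)$ and the event $\{n_0=n\}$ belong to $\mathcal F_n$, while failure of level $n$ belongs to $\mathcal F_{n+1}$. By Lemma 7, a regular level fails with conditional probability at most $q$. Also, $\mathbb P[n_0\ge j]\le CT^{-j/p}\le Cq^j$, where $C$ may now depend on $m$.

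Call $x$ *frozen* if some level in $[n_0,N)$ is not bad and does not fail. By Lemma 1, all actions and beliefs near a frozen $x$ agree after time $t_N$. Using Lemma 2 and summing over $n_0$ and over the sets of failing regular levels, we get

$$\mathbb P[x\text{ is not frozen}]\le T^{-N}+C(N+1)2^Nq^{(1-\varepsilon)N}\le C't_N^{-\kappa+5\varepsilon}.$$

This bounds $e(t)$ for $t_N<t\le t_{N+1}$.

Being frozen depends on $x$ only through its level-$N$ cube, and frozen cubes miss the frontier. The expected number of level-$N$ cubes meeting the frontier is thus at most a constant times $t_N^{1-\kappa+5\varepsilon}$. Markov's inequality and the Borel–Cantelli lemma give the dimension bound. □

### B.3 Proof of Theorem 3, parts 1 and 2

*Part 1.* With $K=1$, each site copies a uniformly chosen neighbor. Trace the two actions of round $n$ backward. If the two lines reach distinct sites of the first $m$ rounds, the actions differ with probability $1/2$.

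For $m<j<n$, condition on the unordered set of the first $j$ states, and on the states and sampling choices of all later rounds. The state of round $j$ is uniform in that set, so each line moves at round $j$ with probability $1/j$. If only one line moves, it joins the other with probability at most $1/m$. If both move, they belong to different agents before and after the move, and cannot merge.

The lines therefore stay distinct with probability at least

$$\prod_{m<j<n}\Big(1-\frac2{jm}\Big)\ge cn^{-2/m}.$$

Summing over rounds proves the claim.

*Part 2.* Take two interior points $x^\pm$. Choose $s$ so large that the balls $B(x^\pm,\rho r(s))$ lie in $\mathcal X$ and are farther apart than their diameter. With positive probability:

- both pairs $(x^\pm,s)$ are shielded;
- no point falls outside the two balls by time $s$;
- each ball receives at least $K$ of the first $m$ points.

Every subsequent site up to time $s$ then has at least $K$ neighbors in its own ball. So, with positive probability, all actions up to time $s$ have the sign of their ball. By Lemma 1, $v=\pm1$ on the two balls of half the radius at all later times.

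Now fix $m$ large, let $t\to\infty$, and put $h=t^{-\varepsilon}r(t)$, assuming $\varepsilon\le1$. With probability tending to 1, every state has $m$ points within distance $r(t)\log t$.

Also with probability tending to 1, no spherical shell of thickness $4h$ and outer radius at most $2r(t)\log t$ holds $m/4$ points. Indeed, it suffices to check $t^{C}$ slightly thicker shells, with $C$ depending only on $p$. Each of them fails with probability at most $(Cmt^{-\varepsilon}\log^pt)^{m/4}$.

The neighbor sets of two states at distance at most $h$ differ only within such a shell, so their beliefs differ by at most $1/4$. Every segment joining the two half-radius balls thus contains a piece of length $h$ on which agent 1 has $|v|\le1/2$. By Fubini's theorem, such states have volume at least $ch$. At each of them agent 1 uses both actions with probability bounded below, independently of agent 2. Hence $e(t)\ge c'h$. □

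### B.4 Proof of Theorem 3, part 3

Here $p=1$ and $1<\beta\le15/8$. We show that, near a tie, the beliefs are controlled by a single unstable coordinate, and we estimate the probability that this coordinate stays small.

We use three standard facts.

- A martingale $M$ started at 0, with jumps at most 1 and predictable variation at most $w$, satisfies $\mathbb P[\sup|M|\ge u]\le2e^{-u^2/(2u+2w)}$ [15].
- If the jumps of a sequence of such martingales vanish uniformly, and their predictable variations converge in probability to a continuous deterministic function, then they converge to the corresponding Gaussian martingale [6, Theorem 7.1.4].
- Symmetric unimodal laws are closed under convolutions, mixtures and weak limits [5].

Place the origin at a point of $[1/4,3/4]$. Fix $b\ge2$ and redefine $t_n=m^2b^n$. For the moment, modify the process so that all actions up to time $t_0$ are fair coins. Let $\mu(z)$ be the conditional mean of the action at $z$. Then $\mu=0$ up to $t_0$. Afterwards, by (1),

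$$|\mu|\le\beta|v|+O(1/m),\qquad\mu=\beta v+O(|v|^3+1/m).\tag{11}$$

*Typical blocks.* Block 0 is $(0,t_0]$, and block $n\ge1$ is $(t_{n-1},t_n]$. Block $n$ is *typical* if:

- it has no point within distance $m^{-2}/t_n$ of the origin;
- for each interval $I\subset B(0,bm/t_n)$, each initial segment $U$ of the block and each agent, the number of points and the sum of actions in $I\times U$ differ from $m|I\times U|$ and $m\int_{I\times U}\mu$, respectively, by at most $m^{0.01}(1+m|I|t_n)^{1/2}$.

By the martingale inequality, applied on a polynomial net of intervals, a block is typical with probability $1-O(1/m)$ whatever the past.

Suppose that blocks $0,\dots,n$ are typical, that $t\in[t_0,t_n]$ and that $I\subset B(0,m/t)$. Blocks ending before $tm^{-3}$ have no point in $I$, and they contribute at most $1/m$ to the compensators. There are $O(\log m)$ other blocks up to time $t$. So both deviations over $I\times(0,t)$ are at most

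$$m^{0.02}(1+m|I|t)^{1/2}.\tag{12}$$

Put $\eta=m^{-0.45}$ and $\phi(y,t)=1+|y|t$. The process is *calm up to $t$* if $|v|\le\eta\phi$ at all locations with times in $[t_0,t]$. Let $w(z)=m^{-1}\sum_{u\in\mathcal C(z)}\sigma(u)$.

By (12), for $|y|t\le m/2$, the sets $S(z)$ and $\mathcal C(z)$ differ by the sites in two intervals with $m|I|t=O(m^{0.52})$. If the process is calm before $t$, another application of (12) gives

$$w=\mathbf A\mu+O(m^{-0.48}),\qquad v=w+O(m^{-0.7}\phi)\qquad\text{for }|y|t\le m/2.\tag{13}$$

For $|y|t>m/2$ we have $\eta\phi>1$. In particular, the process is calm at $t_0$ whenever block 0 is typical.

*The unstable coordinate.* Let $(s_i)$ be a Poisson process of rate $\beta$ on $(0,\infty)$, and let $U_i$ be independent and uniform on $[-1,1]$. The variable $\sum_ie^{-s_i}U_i$ has all moments, and its characteristic function is

$$\exp\Big(\beta\int_0^{|\xi|}\Big(\frac{\sin u}u-1\Big)\frac{du}u\Big)=O(|\xi|^{-\beta})\quad\text{as }|\xi|\to\infty.$$

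Its density $g$ is therefore continuous. It is also symmetric and unimodal, and so decays faster than any power. Differentiating the characteristic function shows that

$$yg'+\beta\bar g=\lambda g,\tag{14}$$

where $\bar g(y)$ is the average of $g$ over $[y-1,y+1]$. In particular, $g(yt)$ is continuously differentiable in $t$.

Let $\chi$ be a smooth symmetric unimodal cutoff, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. The function $g_m(y)=g(y)\chi(y/\sqrt m)$ satisfies (14) with an error $O(m^{-10})$ supported in $|y|\le3\sqrt m$. Define

$$Z(t)=\frac1{2m}\sum_{\text{sites }(y,\tau,k),\ \tau\le t}\sigma(y,\tau,k)\,g_m(yt).$$

Writing $g_m$ as a mixture of indicators of symmetric intervals and using (12), we get

$$Z(t)=\frac12\sum_k\int_0^t\!\!\int g_m(yt)\,\mu(y,\tau,k)\,dy\,d\tau+O(m^{-0.48}).\tag{15}$$

In the time variable $s=\log t$, the existing sites change $Z$ through the function $yg_m'$. New arrivals contribute the drift $\frac t2\sum_k\int g_m(yt)\mu(y,t,k)\,dy$. By (11) and (13), we may replace $\mu$ by $\beta w$ in this drift, with error $O(m^{-0.7})$. The result is the sum defining $Z$, with $\beta\bar g_m$ in place of $g_m$. So, by (14), as long as the blocks are typical and the process is calm,

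$$dZ=\big(\lambda Z+O(m^{-0.7})\big)ds+dM,\qquad t>t_0.\tag{16}$$

Here $M$ is the compensated sum of the jumps of $Z$, which are $O(1/m)$. We always have $d\langle M\rangle/ds=O(1/m)$. While the process is calm, this rate is $(\nu+o(1))/m$, with $\nu=\frac12\int g^2$.

**Lemma 8** *For large $m$, suppose that blocks $0,\dots,n$ are typical, that the process is calm up to $t\in[t_0,t_n]$, and that $|Z(t)|\le m^{-0.47}$. Then $|v|\le0.99\,\eta\phi$ at time $t$.*

*Proof* Suppose instead that $|v(y,t,k)|>0.99\,\eta\phi(y,t)$ along a sequence $m\to\infty$. Then $|y|t\le2/\eta$, so (13) applies. We have $\mathbf A\phi\le3/2+|y|t/2$ and $\beta/2<0.99$. Hence (11) and (13) force $|y|t$ to stay bounded.

Rescale $t$ to 1. The functions $\mathbf A\mu/\eta$ are locally equi-Lipschitz on $\mathbb R\times(0,1]$. They vanish up to time $t_0/t$, and equal $v/\eta+o(1)$ locally afterwards. By (11), a subsequential limit satisfies

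$$V=\beta\mathbf AV,\qquad|V|\le\phi,\qquad V\not\equiv0.$$

Differentiation gives $|\partial_yV|\le\beta t(2+|y|t)$ and $\partial_yV=\beta\mathbf A\partial_yV$. For $H=t(1+|y|t/20)$, direct integration shows that

$$\beta\mathbf AH\le\beta\Big(\frac12+\frac1{60}\Big)H\le\frac{31}{32}H.$$

Iterating from $|\partial_yV|\le CH$ gives $\partial_yV=0$.

The only bounded solutions of $(tV_1)'=\beta V_2$, $(tV_2)'=\beta V_1$ on $(0,1]$ are $V_1=V_2=ct^\lambda$. By (15), $Z/\eta$ converges to $c\int g$. Since $Z=o(\eta)$, we get $c=0$, a contradiction. □

Let $\mathcal E_n$ be the event that blocks $0,\dots,n$ are typical, the process is calm up to $t_n$, and $|Z(t_n)|\le m^{-1/2}$. Condition on any history in $\mathcal E_{n-1}$, and put

$$\tilde M(t)=\int_{t_{n-1}}^t(\tau/t_{n-1})^{-\lambda}\,dM(\tau).$$

With probability $1-o(1)$, block $n$ is typical and, by Doob's inequality, $|\tilde M|\le m^{-0.49}$ throughout it. As long as the process is calm, (16) then gives

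$$Z(t)=(t/t_{n-1})^\lambda\big(Z(t_{n-1})+\tilde M(t)\big)+O(m^{-0.7}),$$

so $|Z(t)|\le m^{-0.47}$. Beliefs change only at arrivals, by at most $2/m$, and $\phi$ is non-decreasing in time. By Lemma 8, the process therefore stays calm throughout the block.

It follows that $\sqrt m\,\tilde M(t_n)$ is asymptotically normal with mean 0 and variance $\nu(1-b^{-2\lambda})/(2\lambda)$. This holds along any sequence of indices $n$ and histories, and hence uniformly. Up to probability $o(1)$, the event $\mathcal E_n$ occurs whenever this variable is within $b^{-\lambda}/2$ of the point $-\sqrt m\,Z(t_{n-1})\in[-1,1]$. Its conditional probability is thus at least $c_0b^{-\lambda}$ for large $m$, with $c_0>0$ independent of $b\ge2$. We choose $b$ so that $c_0\ge b^{-\varepsilon}$.

It remains to undo the modification. In the modified process, $\mathbb P[\mathcal E_0]$ is bounded below, by the central limit theorem for $Z(t_0)$. With probability $1-o(1)$, every site up to time $t_0$ and after round $m$ has at least $K$ neighbors of each sign. Given the points, any such sequence of actions has positive probability under ABAP. So $\mathcal E_0$ has positive probability under ABAP as well, and the two rules coincide after $t_0$.

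Under ABAP we therefore have $\mathbb P[\mathcal E_n]\ge cb^{-n(\lambda+\varepsilon)}$. On $\mathcal E_n$, the beliefs at the origin are at most $\eta$ in absolute value throughout $[t_0,t_n]$, so the agents would miscoordinate there with probability at least $1/3$. Integrating over the choice of origin gives $e(t)\ge c't^{-\lambda-\varepsilon}$. □

## References

1. Aldous, D. (2018). Random partitions of the plane via Poissonian coloring and a self-similar process of coalescing planar partitions. *Annals of Probability, 46*, 2000–2037.
2. Basdevant, A.-L., Blanc, G., Curien, N., & Singh, A. (2023). Fractal properties of the frontier in Poissonian coloring. arXiv:2302.07254.
3. Basu, R., & Vilenkin, A. (1994). Evolution of topological defects during inflation. arXiv:gr-qc/9402040. (The competition between sharpening and rescaling in Sect. 3.1 has a physical analogue in this work and in [8].)
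4. Briend, S., Devroye, L., & Lugosi, G. (2023). Broadcasting in random recursive dags. arXiv:2306.01727.
5. Dharmadhikari, S., & Joag-Dev, K. (1988). *Unimodality, convexity, and applications*. Academic Press.
6. Ethier, S. N., & Kurtz, T. G. (1986). *Markov processes: Characterization and convergence*. Wiley.
7. Hutchcroft, T., Rospuskova, O., & Tamuz, O. (2026). Local coordination and the geometry of social networks. arXiv:2602.12571.
8. Linde, A., & Linde, D. (1994). Topological defects as seeds for eternal inflation. arXiv:hep-th/9402115.
9. McAlister, J. S., & Burns, N. (2026). Myopic best response replicates the mean curvature flow. arXiv:2609.37803.
10. Melo, F. S., & Ribeiro, M. I. (2008). Emerging coordination in infinite team Markov games. In *Proceedings of AAMAS'08* (pp. 355–362).
11. Melo, F. S., & Ribeiro, M. I. (2010). Coordinated learning in multiagent MDPs with infinite state-space. *Autonomous Agents and Multi-Agent Systems, 21*, 321–367.
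12. Preater, J. (2009). A species of voter model driven by immigration. *Statistics & Probability Letters, 79*, 2131–2137.
13. Russo, L. (1981). On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 56*, 229–237.
14. Steiner, J., & Stewart, C. (2008). Contagion through learning. *Theoretical Economics, 3*, 431–458.
15. van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Annals of Statistics, 23*, 1779–1801.
16. Wang, X., & Sandholm, T. (2003). Reinforcement learning to play an optimal Nash equilibrium in team Markov games. In *Advances in neural information processing systems* (Vol. 15, pp. 1571–1578).
17. Young, H. P. (1993). The evolution of conventions. *Econometrica, 61*, 57–84.
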